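# The optimal backpropagation depth for learning at equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restarted unrolled network runs many iterations but is trained by differentiating only the last $K$. This truncation is usually judged by its distance to the exact Deep Equilibrium (DEQ) hypergradient. We judge it by the accuracy of the parameters it learns from $N$ examples, for smooth contractive models of injective linear inverse problems with Gaussian noise. First, we show that when the equilibrium is the posterior mean, the inverse Jacobian omitted by Jacobian-Free Backpropagation (JFB) is an affine function of the posterior covariance. Second, we determine the optimal depth. If the model approximates the posterior mean within $\varepsilon$, this depth is $K^\star=K_0+N\varepsilon^2/(\tau\sigma^2)$, where $\tau$ is the stepsize, $\sigma$ the noise level, and $K_0$ is $1$ for gradient steps and $0$ for forward-backward steps. A geometric mixture of depths with mean $K^\star$ minimizes the local asymptotic worst-case error on each parameter among all backward passes. The fixed depth $K^\star$ loses at most a factor $3/2$, and no learning algorithm can gain more than a factor $5/4$. For well-specified gradient-step models, JFB is exactly optimal. Third, we show that the DEQ hypergradient is never better than the optimal mixture, and can be worse by a factor proportional to the condition number.

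## 1 Introduction

Many learned reconstruction methods return the fixed point of an iteration combining data consistency with a parametric prior. Davy, Briceño-Arias and Pustelnik [1] train such methods with `ReTune`: a block of $K$ iterations is restarted $T$ times, and automatic differentiation is applied to the last block only. They bound the distance between the resulting step and the exact hypergradient, and recommend taking $K$ and $T$ as large as possible.

Their stated purpose, however, is the accurate estimation of the hyperparameters. This paper determines which $K$ serves that purpose best. The answer is finite, and it can be $1$.

**Bilevel formulation –** We are given $N$ independent pairs $\zeta_i=(\bar x_i,y_i)\in\mathbb R^n\times\mathbb R^m$ with unknown law $P$, and we want

$$\theta_P\in\operatorname{Argmin}_{\theta\in\Theta}\ \mathcal L_P(\theta):=\mathbb E_P\|\hat x_\theta(y)-\bar x\|^2 \tag{Outer Problem}$$

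$$\text{with}\quad \hat x_\theta(y)=\varphi(\hat x_\theta(y),\theta). \tag{Inner Problem}$$

Here $\Theta\subset\mathbb R^d$, and the elementary step $\varphi$ depends on $y$. The *approximation error* $\varepsilon_P$ of the model is defined by

$$\varepsilon_P^2=\mathbb E_P\|\hat x_{\theta_P}(y)-m_P(y)\|^2,\qquad m_P(y)=\mathbb E_P[\bar x\mid y].$$

**The inverse problem setting –** The reference observation model is $y=A\bar x+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$. We consider gradient steps and forward-backward steps:

$$\varphi(x,\theta)=x-\tau\big(A^\top(Ax-y)+r_\theta(x)\big),\qquad S=\mathrm{Id},\qquad K_0=1, \tag{GS}$$

$$\varphi(x,\theta)=D_\theta\big(x-\tau A^\top(Ax-y)\big),\qquad S=\mathrm{Id}-\tau A^\top A\succ0,\qquad K_0=0. \tag{FB}$$

Typically $r_\theta$ is the gradient of a regularizer, and $D_\theta$ is a proximity operator or a Plug-and-Play denoiser. Throughout, $\mathbb R^n$ carries the inner product $\langle u,v\rangle=u^\top Sv$, including in the outer loss. For (GS), and for (FB) with $A=\mathrm{Id}$, this loss is a multiple of the mean squared error. Otherwise the two are equivalent within a factor $1-\tau\|A\|_2^2$.

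**Limitations of gradient error bounds –** The DEQ hypergradient [2, 3] is the gradient of the empirical loss, whose minimizer need not be the best available estimate of $\theta_P$. A bound on the distance to this gradient therefore does not say whether truncation helps or hurts.

**State-of-the-art –** The theory of truncated backpropagation takes the exact hypergradient as its benchmark. It provides error bounds [1, 5, 6], conditions for descent [4, 7], and convergence to stationary points under conditioning assumptions [5, 8]. Truncation is also known to reduce transient errors of unrolled derivatives [9] and to act like a damped inverse Hessian [10]. Statistical analyses bound the generalization error of empirical minimizers or of unrolled training [11, 12]. To our knowledge, no earlier result identifies an optimal backward depth, or shows that JFB attains a statistical lower bound which the exact hypergradient misses.

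Our statistical tools are classical. Weighting residuals by their inverse conditional covariance is efficient in a well-specified regression [13]. Under small misspecification, the optimal weight is the inverse of the covariance plus a penalty, and near-optimality follows from a hardest one-dimensional subproblem. We take this method from Sacks and Ylvisaker [14], Donoho [15], and Armstrong and Kolesár [16]. Such weights normally require the conditional covariance, here an unknown $n\times n$ matrix for each $y$. The new point is that truncated backpropagation applies exactly these weights without estimating them.

Our comparison of fixed and geometric depths is inspired by the comparison of early stopping with ridge regression [17]. Geometric mixtures of depths go back to TD($\lambda$) [18], and related trade-offs are studied in policy evaluation [19, 20].

**Contributions and organization of the paper –** Section 2 describes the backward passes under comparison and the risk used to compare them.

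Section 3 identifies the inverse Jacobian with the posterior covariance (Theorem 1). It then proves our main result (Theorem 2): for approximation error at most $\varepsilon$, the optimal depth is

$$\boxed{K^\star=K_0+\frac{N\varepsilon^2}{\tau\sigma^2}.}$$

The contraction constant does not appear in this formula, although it governs the number of restarts. When the criterion is the outer loss, $N\varepsilon^2/(\tau\sigma^2)$ becomes a total budget of depth shared among the $d$ parameters (Theorem 3).

Section 4 shows that a wrong depth, and DEQ in particular, can lose an unbounded factor on simple imaging problems.

The results are local in $\theta$ and asymptotic in $N$, with $n$ and $d$ fixed and $N\varepsilon^2$ bounded. This is the regime where the approximation error is at most of the order of the estimation error.

## 2 Basics of equilibrium learning and estimation

### 2.1 From restarted operators to backward rules

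We write $|\cdot|$ for Euclidean norms and $Z^*=Z^\top S$ for $Z\in\mathbb R^{n\times d}$. Let $P_0$ be a law of $(\bar x,y)$ following the reference model, with expectation $\mathbb E_0$ and posterior mean $m_0$. Let $\Theta$ be compact and convex, with an interior point $\theta_0$.

**Assumption 1.**

1. For some $\omega\in(0,1)$, the map $\varphi(\cdot,\theta)$ is $\omega$-Lipschitz for all $\theta\in\Theta$ and all $y$.
2. The map $r_\theta(x)$, or $D_\theta(x)$, is $\mathcal C^3$ in $(x,\theta)$. It and its derivatives up to order three grow at most polynomially in $x$, uniformly in $\theta$.
3. For (GS), $\partial_x\varphi(\cdot,\theta_0)$ has no negative eigenvalue.

The last item holds for gradient descent on an energy with $L$-Lipschitz gradient when $\tau\le1/L$. At the equilibrium, set

$$H=\partial_x\varphi,\qquad B=\partial_\theta\varphi,\qquad J=\mathrm{Id}-H,\qquad X=\partial_\theta\hat x_\theta=J^{-1}B.$$

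**Assumption 2.**

1. $A$ is injective. Under $P_0$, the law of $\bar x$ has moments of all orders and is not carried by an affine hyperplane.
2. $\hat x_\theta=m_0$ almost surely if and only if $\theta=\theta_0$.
3. $M=\mathbb E_0[X^*X]$ is invertible at $\theta_0$.

Exact representation of the posterior mean is assumed only for $P_0$. The data come from nearby laws, for which it may fail.

**Backward rules –** A *backward rule* is a measurable function $Z(\theta,y)\in\mathbb R^{n\times d}$. It produces the step

$$g(\theta,\zeta)=Z(\theta,y)^*\big(\hat x_\theta(y)-\bar x\big). \tag{1}$$

We require $Z$ to be $\mathcal C^2$ in $\theta$, with $Z$ and these derivatives of polynomial growth in $y$, uniformly in $\theta$. We also require $\Omega+\Omega^\top\succ0$, where $\Omega=\mathbb E_0[Z^*X]$ at $\theta_0$. If $\Omega$ is merely invertible, this is achieved by multiplying $g$ by $\Omega^{-1}$.

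Three rules are of particular interest:

$$\text{DEQ: } X,\qquad\quad\text{depth }K\text{: } Z_K=\sum_{j<K}H^jB=(\mathrm{Id}-H^K)X,$$

$$\text{mean depth }K\text{: }\ \bar Z_K=\sum_{j\ge0}\Big(1-\frac1K\Big)^jH^jB=K\big(J^{-1}+(K-1)\mathrm{Id}\big)^{-1}X. \tag{2}$$

The rule $Z_K$ is the limit of `ReTune` as $T\to\infty$. The rule $\bar Z_K$, defined for real $K\ge1$, is the average of $Z_k$ over a geometric depth $k$ with mean $K$. JFB [4] is $Z_1=\bar Z_1=B$.

**Operator notation –** From now on, $H,J,X,Z$ are evaluated at $\theta_0$ unless an argument is shown. Let $\mathcal H$ be the space of square-integrable $\mathbb R^n$-valued functions of $y$, with inner product $(u,v)=\mathbb E_0\langle u,v\rangle$. We view $Z$ as an operator from $\mathbb R^d$ to $\mathcal H$, with adjoint $Z^\dagger$. Thus $M=X^\dagger X$ and $\Omega=Z^\dagger X$. The orthogonal projector onto $\ker X^\dagger$ is $Q=\mathrm{Id}-XM^{-1}X^\dagger$.

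### 2.2 From gradient error to estimation risk

**Local worst-case risk –** For $\beta\ge0$ and $\eta>0$, define

$$\mathcal P_N(\beta,\eta)=\big\{P:\ \chi^2(P,P_0)\le\eta^2,\ \ \sqrt N\,\varepsilon_P\le\beta+\eta\big\},$$

where $\chi^2(P,P_0)=\mathbb E_0(dP/dP_0-1)^2$. So $\beta^2$ stands for $N\varepsilon^2$. Both the prior and the noise law may vary within this class. For small $\eta$, the minimizer $\theta_P$ is unique (see the Appendix).

For $\Lambda\succeq0$, let $|h|_\Lambda^2=h^\top\Lambda h$. The risk of a sequence of estimators $\hat\theta_N$ is

$$\mathcal R_\beta(\hat\theta,\Lambda)=\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P_N(\beta,\eta)}N\,\mathbb E_P|\hat\theta_N-\theta_P|_\Lambda^2 .$$

A ratio of risks is thus an asymptotic ratio of mean squared errors. The choice $\Lambda=cc^\top$ measures the error on the parameter $c^\top\theta$. The choice $\Lambda=M$ measures, to leading order, the excess outer loss $\mathcal L_P(\hat\theta_N)-\mathcal L_P(\theta_P)$.

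**Recall about lower bounds –** We use three published results. Call $\mathsf G(\mathcal A,\mathcal I,\Gamma)$ the problem of estimating $\Gamma a$ with loss $|\cdot|_\Lambda^2$ from one observation of $\mathcal N(a,\mathcal I^{-1})$, where $a$ lies in a compact set $\mathcal A$ and $\mathcal I\succ0$.

- **(F1)** *Asymptotic minimax theorem* [21]. Suppose that, under $P_0$ and for each $a\in\mathcal A$,
$$\log\frac{dP_{N,a}^{\otimes N}}{dP_0^{\otimes N}}=a^\top\Delta_N-\tfrac12a^\top\mathcal Ia+o_{P_0}(1),\qquad\Delta_N\Rightarrow\mathcal N(0,\mathcal I).$$
Then, for any statistics $\hat h_N$, the quantity $\liminf_N\sup_{a\in\mathcal A}\mathbb E_{P_{N,a}}|\hat h_N-\Gamma a|_\Lambda^2$ is at least the minimax risk of $\mathsf G(\mathcal A,\mathcal I,\Gamma)$.
- **(F2)** *Bounded normal mean* [22]. The minimax squared error for estimating $a\in[-a_0,a_0]$ from $\mathcal N(a,1/v)$ is at least $\frac45(v+a_0^{-2})^{-1}$.
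- **(F3)** *Van Trees inequality* [23]. Let $\phi^2$ be a probability density, with $\phi$ Lipschitz and supported in $\mathcal A$. Let $\mathcal J=4\int\nabla\phi\nabla\phi^\top$ be its information matrix. Then the minimax risk of $\mathsf G(\mathcal A,\mathcal I,\Gamma)$ is at least $\operatorname{tr}\big(\Lambda\Gamma(\mathcal I+\mathcal J)^{-1}\Gamma^\top\big)$.

## 3 Optimal depth of the restarted scheme

### 3.1 Algorithmic scheme

Let $\mathcal B\subset\Theta$ be a closed ball centered at $\theta_0$, and let $\alpha>0$. Neither depends on $N$.

> **Algorithm 1: training with a backward rule $Z$.** Choose any $\theta^{[0]}\in\mathcal B$. For $\ell=0,\dots,L_N-1$, set
> $$\theta^{[\ell+1]}=\operatorname{proj}_{\mathcal B}\Big(\theta^{[\ell]}-\frac\alpha N\sum_{i=1}^N g_N(\theta^{[\ell]},\zeta_i)\Big).$$
> Output $\hat\theta_N=\theta^{[L_N]}$.

We take $L_N/\log N\to\infty$. The computed step $g_N$ may differ from (1), provided that

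$$\sup_{\theta\in\Theta}|g_N(\theta,\zeta)-g(\theta,\zeta)|\le\delta_N(1+|\zeta|)^k\quad\text{for some fixed }k,\qquad \sqrt N\delta_N\to0. \tag{3}$$

For $Z_K$ we use the step of [1]. With $\Phi_K(\cdot,\theta)$ the $K$-fold composition of $\varphi(\cdot,\theta)$, it reads

$$g_N(\theta,\zeta)=\partial_\theta\Phi_K(x,\theta)^*\big(\Phi_K(x,\theta)-\bar x\big),\qquad x=\Phi_K^{T-1}(0,\theta).$$

For $\bar Z_K$ we run $2T$ elementary steps and backpropagate through the last $T$, multiplying the backward signal by $1-1/K$ between consecutive steps. In both cases $\delta_N=O(\omega^T)$ (see the Appendix), so $T$ of order $\log N/(1-\omega)$ ensures (3).

### 3.2 Theoretical analysis

#### 3.2.1 The inverse Jacobian is a covariance

Let $\Sigma(y)=\operatorname{Cov}_0(\bar x\mid y)\,S$ be the posterior covariance operator for our inner product. It is positive definite, because the posterior has the same null sets as the prior.

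**Theorem 1.** *Under Assumptions 1 and 2, for every $y$,*

$$\Sigma=\tau\sigma^2\big(J^{-1}+(K_0-1)\mathrm{Id}\big). \tag{4}$$

*Consequently $H$ is self-adjoint with spectrum in $[0,\omega]$, and for every $K\ge1$,*

$$\bar Z_K=K\tau\sigma^2\,(\Sigma+s\,\mathrm{Id})^{-1}X,\qquad s=\tau\sigma^2(K-K_0). \tag{5}$$

For (GS), this gives $Z_1=\tau\sigma^2\Sigma^{-1}X$. Thus DEQ performs ordinary least squares, whereas JFB performs generalized least squares with the correct covariance.

*Proof.* The posterior has density proportional to $\exp\big((y^\top Ax-|Ax|^2/2)/\sigma^2\big)$ with respect to the prior. Differentiating under the integral gives the classical identity [24]

$$\partial_ym_0=\sigma^{-2}\operatorname{Cov}_0(\bar x\mid y)A^\top .$$

The continuous maps $m_0$ and $\hat x_{\theta_0}$ agree everywhere, since $y$ has a positive density.

Now differentiate the fixed-point equation in $y$. For (GS) we get $J\partial_ym_0=\tau A^\top$. For (FB), the Jacobian of $D_{\theta_0}$ is $HS^{-1}$, so $J\partial_ym_0=\tau HS^{-1}A^\top$. Since $A^\top$ is onto, it can be cancelled. This gives $J\Sigma=\tau\sigma^2\mathrm{Id}$ for (GS) and $J\Sigma=\tau\sigma^2(\mathrm{Id}-J)$ for (FB), which is (4).

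Hence $H$ is self-adjoint, and its norm is at most $\omega$. It is nonnegative by Assumption 1 for (GS), and because $J^{-1}\succeq\mathrm{Id}$ for (FB). Substituting (4) into (2) gives (5). ∎

In particular, $\Sigma$ is a bounded injective operator on $\mathcal H$, and $\Sigma\succeq K_0\tau\sigma^2\mathrm{Id}$. The matrix $\Omega$ is symmetric positive definite for $X$, $Z_K$ and $\bar Z_K$, so all three are backward rules.

**Remark.** Representing the posterior mean by a contractive scheme requires no convexity or Gaussianity of the prior. The following construction adapts that of Gribonval and Machart [25]. For any compactly supported prior, let

$$\psi(b)=\sigma^2\log\mathbb E_0\exp\big((b^\top\bar x-|A\bar x|^2/2)/\sigma^2\big),\qquad D=\nabla\psi\circ(S\nabla\psi+\tau\mathrm{Id})^{-1}.$$

The inverse exists because $\nabla\psi+\tau S^{-1}$ is the gradient of a strongly convex function. The step (FB) then fixes $\nabla\psi(A^\top y)=m_0(y)$. Its Jacobian is $\Psi S(\Psi S+\tau\mathrm{Id})^{-1}$, where $\Psi\succeq0$ is a value of the bounded function $\nabla^2\psi$. So the step is a contraction. It satisfies (4) even when $A$ is not injective.

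#### 3.2.2 Risk of a backward rule

Assumptions 1 and 2 are in force from now on. To a rule $Z$ we associate

$$W=Z\Omega^{-\top},\qquad U=QW=W-XM^{-1},\qquad V=W^\dagger\Sigma W .$$

Note that $X^\dagger W=\mathrm{Id}$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $Z$ be a backward rule. If $\alpha$, and then the radius of $\mathcal B$, are small enough, the output of Algorithm 1 has risk*

$$\mathcal R_\beta(Z,\Lambda)=\operatorname{tr}(\Lambda V)+\beta^2\lambda_{\max}(\Lambda U^\dagger U). \tag{6}$$

The two terms are the variance and the worst squared bias. The DEQ rule has $U=0$, so it minimizes the second term alone.

**Lemma 2.** *Let $Y:\mathbb R^k\to\mathcal H$ be linear and injective. Let $\mathcal A\subset\mathbb R^k$ be a compact set on which $\|Q\Sigma Ya\|_{\mathcal H}\le\beta$. Then, for every estimator, $\mathcal R_\beta(\hat\theta,\Lambda)$ is at least the minimax risk of $\mathsf G(\mathcal A,\ Y^\dagger\Sigma Y,\ M^{-1}X^\dagger\Sigma Y)$.*

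The estimators here are arbitrary. They may use unlimited computation and know $P_0$ and $\beta$.

### 3.3 The depth law

**Theorem 2.** *Let $K^\star=K_0+\beta^2/(\tau\sigma^2)$, and suppose that $K^\star\ge1$. For $c\in\mathbb R^d\setminus\{0\}$, set*

$$\mathcal R^\star=c^\top\Big[\big(X^\dagger(\Sigma+\beta^2\mathrm{Id})^{-1}X\big)^{-1}-\beta^2M^{-1}\Big]c .$$

1. *Mean depth $K^\star$ is optimal among all backward rules:* $\ \mathcal R_\beta(\bar Z_{K^\star},cc^\top)=\min_Z\mathcal R_\beta(Z,cc^\top)=\mathcal R^\star$.
2. *If $K^\star$ is an integer, then* $\ \mathcal R_\beta(Z_{K^\star},cc^\top)\le\frac32\mathcal R^\star$.
3. *Every estimator satisfies* $\ \mathcal R_\beta(\hat\theta,cc^\top)\ge\frac45\mathcal R^\star$.

The same depth works for all $c$. By items 2 and 3, `ReTune` with $K^\star$ layers is within a factor $15/8$ of the best possible estimator, whatever the dimension, the prior and the conditioning.

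*Proof.* **Item 1.** Let $C=\Sigma+\beta^2\mathrm{Id}=\tau\sigma^2(J^{-1}+(K^\star-1)\mathrm{Id})$, which has a bounded inverse. For any rule, $z=Wc$ satisfies $X^\dagger z=c$ and $\|Qz\|^2=\|z\|^2-c^\top M^{-1}c$. So (6) becomes

$$\mathcal R_\beta(Z,cc^\top)=(z,\Sigma z)+\beta^2\|Qz\|^2=(z,Cz)-\beta^2c^\top M^{-1}c. \tag{7}$$

Let $z^\star=C^{-1}X(X^\dagger C^{-1}X)^{-1}c$ and $e=z-z^\star$. Then $X^\dagger e=0$, hence $(e,Cz^\star)=0$ and

$$\mathcal R_\beta(Z,cc^\top)=\mathcal R^\star+(e,Ce). \tag{8}$$

By (5), the rule $\bar Z_{K^\star}$ has $z=z^\star$. This proves item 1. We also record that

$$\mathcal R^\star=v+\beta^2\|u\|^2,\qquad v=(z^\star,\Sigma z^\star)>0,\qquad u=Qz^\star .$$

**Item 2.** Write $K=K^\star$. By (2), $Z_K=\rho\bar Z_K$, where $\rho$ is the function of $J$ given by

$$\rho(t)=\frac{\big(1-(1-t)^K\big)\big(1+(K-1)t\big)}{Kt},\qquad 0<t\le1 .$$

We have $\rho\ge1$, since $(1-t)^{K-1}(1+(K-1)t)\le1$.

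On the eigenspace of $J$ with eigenvalue $t$, write $C=(1+\nu)\Sigma$. For (GS), $\nu=(K-1)t$ and $\rho=(1+\nu)\int_0^1(1-at)^{K-1}da$. For (FB), $\nu=Kt/(1-t)$ and $\rho=(1+\nu)\big(1-(1+\nu/K)^{-K}\big)/\nu$. In both cases,

$$1\le\rho\le(1+\nu)\int_0^1\exp(-a\nu)\,da .$$

Lemma 3 in the Appendix therefore gives, for these commuting operators,

$$\rho\preceq\tfrac32\mathrm{Id},\qquad C\rho^{-1}(\rho-\mathrm{Id})^2\preceq\tfrac13\Sigma .$$

For the rule $Z_K$, the vector $C\rho^{-1}z$ lies in the range of $X$. Hence $(e,C\rho^{-1}(z^\star+e))=0$. Together with $(e,Cz^\star)=0$, this yields

$$(e,C\rho^{-1}e)=\big(e,C\rho^{-1}(\rho-\mathrm{Id})z^\star\big).$$

By the Cauchy–Schwarz inequality for the form $C\rho^{-1}$,

$$(e,Ce)\le\tfrac32(e,C\rho^{-1}e)\le\tfrac32\big(z^\star,C\rho^{-1}(\rho-\mathrm{Id})^2z^\star\big)\le\tfrac12v\le\tfrac12\mathcal R^\star .$$

We conclude by (8).

**Item 3.** Apply Lemma 2 with $k=1$ and $Y=z^\star$. The information is $v$. Since $QCz^\star=0$, we have $Q\Sigma z^\star=-\beta^2u$. So $\mathcal A=[-a_0,a_0]$ is admissible whenever $a_0\beta\|u\|\le1$. The quantity to be estimated is

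$$c^\top M^{-1}X^\dagger\Sigma z^\star a=(z^\star-u,\Sigma z^\star)\,a=\mathcal R^\star a .$$

By (F2), the risk is at least $\frac45(\mathcal R^\star)^2/(v+a_0^{-2})$. Letting $a_0^{-2}$ decrease to $\beta^2\|u\|^2$ gives $\frac45\mathcal R^\star$. ∎

For a well-specified model, the lower bound is attained exactly.

**Corollary 1.** *For (GS) and every $\Lambda\succeq0$, JFB minimizes $\mathcal R_0(\cdot,\Lambda)$ among all estimators.*

*Proof.* For JFB, $Q\Sigma W=0$ by (5), and so $M^{-1}X^\dagger\Sigma W=V$. Lemma 2 with $Y=W$ applies to every compact set $\mathcal A$, with $\mathcal I=\Gamma=V$. Use (F3) with dilations of a fixed density, so that $\mathcal J\to0$. The resulting lower bound is $\operatorname{tr}(\Lambda V)$, which is the risk of JFB. ∎

Improving on DEQ requires only an upper bound on the approximation error. Here $K^\star$ is defined as in Theorem 2, but may be smaller than $1$.

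**Corollary 2.** *If $K\ge\max\{1,K^\star/2\}$, then $\mathcal R_\beta(\bar Z_K,\Lambda)\le\mathcal R_\beta(X,\Lambda)$ for every $\Lambda\succeq0$. If moreover $K>K^\star/2$ and $\Lambda\succ0$, the inequality is strict unless $H$ maps the $d$-dimensional subspace $\operatorname{ran}X\subset\mathcal H$ into itself.*

*Proof.* For the rule $\bar Z_K$, (5) gives $U^\dagger\Sigma W=-sU^\dagger U$. The variance matrix of DEQ is therefore

$$(W-U)^\dagger\Sigma(W-U)=V+2sU^\dagger U+U^\dagger\Sigma U\succeq V+(2s+K_0\tau\sigma^2)U^\dagger U .$$

We have $2s+K_0\tau\sigma^2=\beta^2+\tau\sigma^2(2K-K^\star)$ and $\lambda_{\max}(\Lambda U^\dagger U)\le\operatorname{tr}(\Lambda U^\dagger U)$. So (6) gives the inequality, which is strict under the extra conditions unless $U=0$. If $U=0$, then $(\Sigma+s\mathrm{Id})^{-1}$ preserves $\operatorname{ran}X$, and by (4) so does $H$. ∎

### 3.4 Sharing the depth among many parameters

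In the outer loss, the variances of all $d$ parameters add up, whereas the squared approximation error must be divided among them. The optimal depths are then smaller. We use (GS), and make a linear change of parameters so that $M=\mathrm{Id}$.

**Theorem 3.** *Let $\beta>0$. There are an orthonormal basis $(c_i)$ of $\mathbb R^d$ and mean depths $K_i\ge1$ satisfying*

$$\sum_{i=1}^d(K_i-1)=\frac{\beta^2}{\tau\sigma^2} \tag{9}$$

*such that the rule $Z^\circ=\sum_i\bar Z_{K_i}\Omega_i^{-1}c_ic_i^\top$, with constant matrices $\Omega_i=\bar Z_{K_i}^\dagger X$, minimizes $\mathcal R_\beta(\cdot,M)$ among all backward rules. Moreover, every estimator satisfies*

$$\mathcal R_\beta(\hat\theta,M)\ge\max\{\pi^{-2},\,1-6p^{1/3}\}\ \mathcal R_\beta(Z^\circ,M),\qquad p=\frac{\max_i(K_i-1)}{\sum_i(K_i-1)} .$$

The average optimal depth is thus $1+N\varepsilon^2/(d\tau\sigma^2)$, and at most $N\varepsilon^2/(\tau\sigma^2)$ directions need depth $2$ or more. When the budget is spread over many directions, $p$ is small and the lower bound is nearly exact, as in Pinsker's theorem [26].

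*Proof.* Consider

$$F(W,\Pi)=\operatorname{tr}(W^\dagger\Sigma W)+\operatorname{tr}(\Pi W^\dagger QW)$$

under the constraints $X^\dagger W=\mathrm{Id}$, $\Pi\succeq0$ and $\operatorname{tr}\Pi=\beta^2$. Its maximum over $\Pi$ is the risk (6). It is continuous, convex and coercive in $W$, since $\Sigma\succeq\tau\sigma^2\mathrm{Id}$. It is affine in $\Pi$, which ranges over a compact convex set. So it has a saddle point $(W,\Pi)$ [27, Ch. VI].

Diagonalize $\Pi=\sum_is_ic_ic_i^\top$. The minimization over $W$ splits into $d$ copies of (7), with $c=c_i$ and with $s_i$ in place of $\beta^2$. Hence $Wc_i=\bar Z_{K_i}\Omega_i^{-1}c_i$, where $K_i=1+s_i/(\tau\sigma^2)$. The rule $Z^\circ$ equals $W$ at $\theta_0$ and has $\Omega=\mathrm{Id}$. This proves the first claim, and it also gives $Q\Sigma W=-U\Pi$.

Let $b=\lambda_{\max}(U^\dagger U)$. The maximality of $\Pi$ gives $U^\dagger U\Pi=b\Pi$. Apply Lemma 2 with $Y=W$. Then $\mathcal I=V$ and

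$$\Gamma=(W-U)^\dagger\Sigma W=V+b\Pi,\qquad\operatorname{tr}\Gamma=\mathcal R_\beta(Z^\circ,M),\qquad\|Q\Sigma Wa\|^2=b|\Pi a|^2 .$$

Write $a_i=c_i^\top a$. Coordinates with $bs_i=0$ are unconstrained, and we give them independent priors with arbitrarily small information. For the others, set $w_i=\sqrt{bs_i}\,a_i$ and $p_i=s_i/\beta^2$. The constraint becomes

$$q(w):=\sum_ip_iw_i^2\le1,\qquad\text{where }\sum_ip_i\le1\text{ and }p_i\le p .$$

Suppose this ellipsoid carries a density whose information matrix is at most $\gamma\,\mathrm{Id}$, with $\gamma\ge1$. Then (F3) gives the lower bound

$$\operatorname{tr}\big(\Gamma(V+\gamma b\Pi)^{-1}\Gamma\big)\ge\gamma^{-1}\operatorname{tr}\Gamma .$$

The product of the densities $\cos^2(\pi w_i/2)$ on $[-1,1]$ gives $\gamma=\pi^2$.

For the second constant, we may assume that $t=p^{1/3}\le1/6$. Let $f$ be the density of $\mathcal N(0,(1-2t)\mathrm{Id})$. Let $\chi$ equal $1$ on $[0,1-t]$, vanish on $[1,\infty)$, and be affine in between. Set $\phi=\chi(q)\sqrt f$.

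Under $f$, the variable $q$ has mean at most $1-2t$ and variance at most $2p$. Chebyshev's inequality gives $\int\phi^2\ge1-2t$. For a unit vector $h$ we have $\|\partial_hq\|_{L^2(f)}\le2p$, so

$$2\|\partial_h\phi\|_{L^2}\le(1-2t)^{-1/2}+4t^2 .$$

After normalizing $\phi$, we may take $\gamma^{-1}=(1-2t)^2/(1+4t^2)^2\ge1-4t-8t^2\ge1-6t$. ∎

## 4 Examples

This section measures the cost of a wrong depth on two problems where (6) can be evaluated directly. No simulation is involved.

### 4.1 Tikhonov deblurring

**Forward model and scheme –** Take $\tau=\sigma=1$, $d=1$ and the prior $\mathcal N(0,\theta_0^{-1}\mathrm{Id})$. Let $r_\theta(x)=\theta x$ for (GS), and $D_\theta(x)=x/(1+\theta)$ for (FB). In both cases $\hat x_\theta=(A^\top A+\theta\,\mathrm{Id})^{-1}A^\top y$.

Given $\kappa>1$ and $t\in(1/\kappa,1)$, set $\theta_0=1/(2\kappa)$. Choose $A$ so that $J$ has eigenvalues $t_1=t$ and $t_2=1/\kappa$, with multiplicities $n_1$ and $n_2$. Assumptions 1 and 2 hold on a small interval $\Theta$.

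**Proposition 1.** *Fix either scheme and $K^\star\ge1$, and let $c=1$.*

1. *For every $\kappa>1$, one of these problems has $\|J^{-1}\|=\kappa$ and $\mathcal R_\beta(X,1)\ge\frac{\kappa}{4K^\star}\mathcal R^\star$.*
2. *For every integer $K\ge1$, on one of these problems both $Z_K$ and $\bar Z_K$ have risk at least $\frac14\max\{K/K^\star,K^\star/K\}\,\mathcal R^\star$.*

So a depth is within a constant factor of optimal on all problems only if it is within a constant factor of $K^\star$.

*Proof.* Split $X=X_1+X_2$ along the eigenspaces of $J$. There, $C$ takes the values $C_j=1/t_j+K^\star-1$. For a rule $f_1X_1+f_2X_2$, set $\rho_j=f_jC_j$, and let $(p_1,p_2)$ be the probability vector proportional to $\|X_j\|^2/C_j$. By (7), the ratio of its risk to $\mathcal R^\star$ is at least

$$\frac{(z,Cz)}{(z^\star,Cz^\star)}=\frac{p_1\rho_1^2+p_2\rho_2^2}{(p_1\rho_1+p_2\rho_2)^2}.$$

Since $\|X_j\|^2$ is proportional to $n_j$, the attainable values of $p_1$ are dense in $[0,1]$. When $p_j\propto1/\rho_j$, the last expression equals $(1+q)^2/(4q)>\frac14\max\{q,1/q\}$, where $q=\rho_2/\rho_1$.

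Let $t\to1$. For DEQ, $q$ tends to $(\kappa+K^\star-1)/K^\star\ge\kappa/K^\star$. For $Z_K$ and $\bar Z_K$, letting also $\kappa\to\infty$ gives $q\to K/K^\star$. The strict inequality leaves room for these approximations. ∎

**Impact of $K$ –** For (GS) we may take $t=1$. The table gives the excess-loss risk $\mathcal R_\beta(\bar Z_K,M)$ from (7), to two significant digits, for $\kappa=10^4$ and $\|X_2\|^2=99\|X_1\|^2$.

| | $K=1$ (JFB) | $K=10$ | $K=100$ | $K=1000$ | DEQ |
|---|---|---|---|---|---|
| $K^\star=1$ | **99** | 160 | 2500 | 8200 | 9900 |
| $K^\star=10$ | 970 | **900** | 2700 | 8200 | 9900 |
| $K^\star=100$ | 9700 | 8300 | **5000** | 8300 | 9900 |
| $K^\star=1000$ | 97000 | 82000 | 27000 | **9000** | 9900 |

### 4.2 Sparse denoising

**Forward model and scheme –** Consider one wavelet coefficient, with $n=1$ and $A=\sigma=1$. It is drawn from $\mathcal N(0,1)$ with probability $\mu$, and is zero otherwise. Its posterior mean is $m_{\theta_0}$, where

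$$m_\theta(y)=\frac y2\,p_\theta(y),\qquad p_\theta(y)=\frac1{1+e^{-\theta-y^2/4}},\qquad e^{\theta_0}=\frac{\mu}{\sqrt2(1-\mu)} .$$

The parameter $\theta$ sets the threshold of this shrinkage function. We use (GS) with $r_\theta=m_\theta^{-1}-\mathrm{Id}$. For $\theta$ in a compact interval, $m_\theta'$ lies between two positive constants. Assumptions 1 and 2 therefore hold for small $\tau$.

**Proposition 2.** *There are constants $c_1,c_2>0$ such that, for all small $\mu$,*

$$\mathcal R_0(Z_1,1)\le\frac{c_1}\mu,\qquad\mathcal R_0(X,1)\ge\frac{c_2}{\mu^2\log^{3/2}(1/\mu)} .$$

The risk of JFB has the order obtained by counting the nonzero clean coefficients. Up to logarithms, the risk of DEQ is at least its square.

*Proof.* Write $p=p_{\theta_0}$. Then $X=p(1-p)y/2$ and $\Sigma=p/2+p(1-p)y^2/4$. Let $f$ be the density of $y$, and $f_2$ that of $\mathcal N(0,2)$. We have $pf=\mu f_2$. By (6),

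$$\frac1{\mathcal R_0(Z_1,1)}=\mathbb E_0\frac{X^2}\Sigma=\mu\int\frac{(1-p)^2y^2}{2+(1-p)y^2}f_2(y)\,dy .$$

By dominated convergence, the integral has a positive limit as $\mu\to0$. This gives the first bound.

For DEQ, $\mathcal R_0(X,1)=\mathbb E_0[X^2\Sigma]/(\mathbb E_0X^2)^2$. Since $pf_2=e^{\theta_0}(1-p)/\sqrt{4\pi}$, we have $X^2f\asymp\mu^2(1-p)^3y^2$. Let $y_0=2\sqrt{|\theta_0|}$. From $1-p\le\min\{1,e^{(y_0^2-y^2)/4}\}$ we get $\mathbb E_0X^2\lesssim\mu^2y_0^3$.

On $[y_0,y_0+1/y_0]$, both $p$ and $1-p$ are bounded below, so $\Sigma\gtrsim y_0^2$. This interval alone gives $\mathbb E_0[X^2\Sigma]\gtrsim\mu^2y_0^3$. The second bound follows. ∎

## 5 Conclusion

In a restarted scheme, the restarts control the accuracy of the equilibrium, while the backward depth sets a trade-off between bias and variance. We showed that the best trade-off is reached at $K^\star=K_0+N\varepsilon^2/(\tau\sigma^2)$, and that no learning algorithm can improve much on it. The formula supports the deep backward passes recommended in [1] when a crude prior is trained on abundant data. For an accurate model, a shallow backward pass is both cheaper and statistically better than the exact hypergradient.

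**Future work.** The analysis is local and does not explain how training reaches a neighborhood of $\theta_0$. It excludes nonsmooth steps. For non-injective $A$, identity (4) holds for the denoiser in the remark after Theorem 1, but it is not forced on other models. The depth $K^\star$ depends on a bound for $\varepsilon$, and the cost of choosing it from the data remains open. Finally, our lower bounds concern given training pairs whose noise law is only approximately known. When the noise can be resimulated exactly for each clean image, more information is available and the optimal depth may differ.

## 6 Appendix

**Preliminary estimates –** Below, $w(\zeta)$ denotes a bound of the form $C(1+|\zeta|)^k$. Constants $C$ do not depend on $N$, $\eta\le1$ or $P$. If $\chi^2(P,P_0)\le\eta^2$, then

$$|\mathbb E_Pf-\mathbb E_0f|\le\eta\|f\|_{L^2(P_0)} . \tag{10}$$

In particular, every moment of $w$ is bounded uniformly in $P$.

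We have $\|\hat x_\theta\|\le\|\varphi(0,\theta)\|/(1-\omega)$ and $\|J(\theta)^{-1}\|\le1/(1-\omega)$. By implicit differentiation, $\hat x_\theta$ and its first three derivatives in $\theta$ are bounded by some $w$. The same holds for the three rules of Section 2.1 and for $g$, with two derivatives.

By (10), $\mathcal L_P-\mathcal L_{P_0}$ is $O(\eta)$ in $\mathcal C^2(\Theta)$. The function $\mathcal L_{P_0}$ has the unique minimizer $\theta_0$, with Hessian $2M$. So for small $\eta$, the minimizer $\theta_P$ is unique and interior, and

$$|\theta_P-\theta_0|\le C\eta,\qquad\mathbb E_P[X(\theta_P)^*b_P]=0,\qquad\text{where } b_P=\hat x_{\theta_P}-m_P . \tag{11}$$

We now check (3) for the steps of Section 3.1. The elementary iterates from $0$ satisfy $\|x_k-\hat x_\theta\|\le\omega^kw$. The computed step replaces each $H^jB$ by a product of $j+1$ derivatives evaluated at iterates with $k\ge T-1$. Each factor is within $\omega^Tw$ of its limit, and the derivatives in $x$ have norm at most $\omega$. After enlarging $w$, the error on this term is at most $(j+1)\omega^{j+T}w$, which is summable in $j$. The error on the residual, and the omitted terms $j\ge T$ of $\bar Z_K$, contribute at most $\omega^Tw$. Hence $\delta_N=O(\omega^T)$.

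**Proof of Lemma 2.** Let $\ell=Y^*(\bar x-m_0)$. Then $\mathbb E_0[\ell\mid y]=0$ and $\mathbb E_0[\ell\ell^\top]=Y^\dagger\Sigma Y=:\mathcal I\succ0$. Set

$$\ell_N=\ell\,\mathbf 1_{|\ell|\le N^{1/4}}-\mathbb E_0\big[\ell\,\mathbf 1_{|\ell|\le N^{1/4}}\mid y\big],\qquad dP_{N,a}=\big(1+N^{-1/2}a^\top\ell_N\big)\,dP_0 .$$

We have $|\ell_N|\le2N^{1/4}$ and $\ell_N\to\ell$ in $L^2(P_0)$. For large $N$, each $P=P_{N,a}$ with $a\in\mathcal A$ is a probability law. It has the same marginal in $y$ as $P_0$, and $\chi^2(P,P_0)=O(1/N)$.

Since $\Sigma$ is bounded, the conditional Cauchy–Schwarz inequality gives

$$\sqrt N(m_P-m_0)=\mathbb E_0[(\bar x-m_0)\,\ell_N^\top a\mid y]\longrightarrow\Sigma Ya\quad\text{in }\mathcal H .$$

By (11), $|\theta_P-\theta_0|=O(N^{-1/2})$. Thus $\hat x_{\theta_P}=m_0+X(\theta_P-\theta_0)+O(1/N)$ in $\mathcal H$. Substituting into the first-order condition in (11) gives, uniformly on $\mathcal A$,

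$$\sqrt N(\theta_P-\theta_0)\to M^{-1}X^\dagger\Sigma Ya,\qquad\sqrt N\,b_P\to-Q\Sigma Ya . \tag{12}$$

Hence, for each $\eta>0$, all these laws belong to $\mathcal P_N(\beta,\eta)$ when $N$ is large.

Finally, $N^{-1/2}\ell_N\to0$ uniformly, and $\ell_N-\ell$ is centered and tends to $0$ in $L^2$. A second-order expansion of the logarithm gives the hypothesis of (F1), with $\Delta_N=N^{-1/2}\sum_i\ell(\zeta_i)$. Apply (F1) to $\sqrt N(\hat\theta_N-\theta_0)$ and use (12). ∎

**Proof of Lemma 1.** Let $P\in\mathcal P_N(\beta,\eta)$ with $\eta$ small. Let $w$ bound $g$, its first two derivatives and the polynomial in (3). Write $\bar g$ and $\bar w$ for averages over the sample.

*Step 1: bias and variance.* Set $U_P=Z(\theta_P)\Omega^{-\top}-X(\theta_P)M^{-1}$. By (11),

$$\mu_P:=\Omega^{-1}\mathbb E_P\,g(\theta_P,\zeta)=\mathbb E_P[U_P^*b_P].$$

By (10) and (11), $\mathbb E_P[U_P^*U_P]=U^\dagger U+O(\eta)$. Since $N\,\mathbb E_P\|b_P\|^2\le(\beta+\eta)^2$, the Cauchy–Schwarz inequality gives

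$$N|\mu_P|_\Lambda^2\le\beta^2\lambda_{\max}(\Lambda U^\dagger U)+O(\eta). \tag{13}$$

Likewise, the covariance of $\Omega^{-1}g(\theta_P,\zeta)$ is $V+O(\eta)$. Therefore

$$N\,\mathbb E_P|\Omega^{-1}\bar g(\theta_P)|_\Lambda^2=\operatorname{tr}(\Lambda V)+N|\mu_P|_\Lambda^2+O(\eta). \tag{14}$$

By (13) with $\Lambda=\mathrm{Id}$ and the fourth-moment bound for independent sums, $\sqrt N\bar g(\theta_P)$ is bounded in $L^4(P)$.

*Step 2: the iteration.* Choose $\alpha$ so that $\|\mathrm{Id}-\alpha\Omega\|=1-3\gamma$ with $\gamma>0$. Choose the radius $r$ of $\mathcal B$ so that $\alpha r(\mathbb E_0w+1)\le\gamma$. Take $\eta$ small enough that $|\theta_P-\theta_0|\le r/2$.

We have $\mathbb E_0\partial_\theta g(\theta_0,\zeta)=\Omega$, because $\partial_\theta Z$ multiplies a residual with conditional mean zero. So $\Delta=\|\partial_\theta\bar g(\theta_0)-\Omega\|$ satisfies $\|\Delta\|_{L^4(P)}\le C(\eta+N^{-1/2})$. Moreover,

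$$\|\partial_\theta\bar g(\theta)-\Omega\|\le\Delta+\bar w\,|\theta-\theta_0| . \tag{15}$$

Let $\mathcal E$ be the event on which $\bar w\le\mathbb E_0w+1$, $\alpha\Delta\le\gamma$ and $\alpha|\bar g(\theta_P)|\le\gamma r/2$. For small $\eta$, Markov's inequality applied to the centered fourth moments gives $P(\mathcal E^c)=O(N^{-2})$.

On $\mathcal E$, the map $\theta\mapsto\theta-\alpha\bar g(\theta)$ is $(1-\gamma)$-Lipschitz on $\mathcal B$. It preserves the ball with center $\theta_P$ and radius $\alpha|\bar g(\theta_P)|/\gamma$, which lies in $\mathcal B$. That ball therefore contains a zero $\tilde\theta$ of $\bar g$. Since the projection is nonexpansive,

$$|\hat\theta_N-\tilde\theta|\le2r(1-\gamma)^{L_N}+\alpha\delta_N\bar w/\gamma=o(N^{-1/2}).$$

Integrating (15) between $\theta_P$ and $\tilde\theta$ gives

$$|\Omega(\tilde\theta-\theta_P)+\bar g(\theta_P)|\le C\big(\Delta+\eta+|\bar g(\theta_P)|\big)\,|\bar g(\theta_P)| .$$

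On $\mathcal E^c$, the output remains in $\mathcal B$. Combining the two events, uniformly in $P$,

$$\sqrt N\,\big\|\hat\theta_N-\theta_P+\Omega^{-1}\bar g(\theta_P)\big\|_{L^2(P)}\le C\eta+o(1). \tag{16}$$

With (13) and (14), this shows that the risk is at most the right-hand side of (6).

*Step 3: equality.* If the second term of (6) vanishes, take $P=P_0$. Otherwise choose $b\in\operatorname{ran}U$ with $\|b\|=\beta$ and $|U^\dagger b|_\Lambda^2=\beta^2\lambda_{\max}(\Lambda U^\dagger U)$. The operator $\Sigma$ is self-adjoint and injective, so its range is dense. Hence there is $Y\in\mathcal H$ with $\|\Sigma Y\|\le\beta$ and $\Sigma Y$ arbitrarily close to $b$.

For the laws $P_{N,1}$ built in the proof of Lemma 2, (12) gives $\sqrt N\mu_P\to-U^\dagger\Sigma Y$. The reverse inequality follows from (14) and (16). ∎

**Lemma 3.** *Let $\nu\ge0$ and $1\le\rho\le(1+\nu)\int_0^1e^{-a\nu}da$. Then $\rho\le3/2$ and $(1+\nu)(\rho-1)^2/\rho\le1/3$.*

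*Proof.* The function $(\rho-1)^2/\rho$ increases on $[1,\infty)$, so we may replace $\rho$ by an upper bound. If $\nu\ge3$, use $\rho\le1+1/\nu$. The second quantity is then at most $1/\nu\le1/3$.

If $\nu\le3$, let $h=6+4\nu+\nu^2$. The function $he^{-\nu}$ has second derivative $\nu^2e^{-\nu}\ge0$, so it lies above its tangent $6-2\nu$ at $0$. Hence

$$\rho\le\frac{(1+\nu)(6+\nu)}h=1+\frac{3\nu}h\le\frac32,\qquad\frac{(1+\nu)(\rho-1)^2}\rho\le\frac{9\nu^2}{h(6+\nu)} .$$

The last fraction is at most $1/3$, because $h(6+\nu)-27\nu^2=(3-\nu)(12+14\nu-\nu^2)\ge0$. ∎
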